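\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}

\renewcommand\P{{\mathbf{P}}}
\newcommand\E{{\mathbf{E}}}
\newcommand\eps{{\varepsilon}}
\newcommand\Span{\operatorname{Span}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of the probabilistic sine theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vu's probabilistic sine theorem says that the leading singular vectors of a low rank matrix are far more stable under random noise than the Davis--Kahan--Wedin bound suggests. We give a short, self-contained proof. The idea is to lower the top singular value by half of the gap, and to bound the norm of the resulting noisy matrix by Pythagoras' theorem. The bound on the angle then follows from one triangle inequality. The same argument gives Vu's recursive bound for the $k$th singular vector, with absolute constants and no restriction on the rank or the norm of the matrix.
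\end{abstract}

\maketitle

{\it MSC indices: 65F15, 15A42, 62H30}

\section{Introduction}

Spectral methods, such as principal component analysis, describe a data matrix by its first few singular vectors. Since the matrix is seldom known exactly, these methods depend on the answer to the following problem.

\begin{problem}
Let $A$ and $E$ be real $n\times n$ matrices. How far are the leading singular vectors of $A+E$ from those of $A$?
\end{problem}

Let $r\ge 1$ be the rank of $A$, and fix a singular value decomposition
$$A=\sum_{j=1}^r \sigma_j u_jv_j^T,\qquad \sigma_1\ge\dots\ge\sigma_r>0 .$$
Put $\sigma_{r+1}:=0$. The gaps are $\delta_k:=\sigma_k-\sigma_{k+1}$, and $\delta:=\delta_1$. We write $\sigma_1'\ge\dots\ge\sigma_n'$ for the singular values of $A+E$, and $v_1',\dots,v_n'$ for any corresponding orthonormal system of right singular vectors. Angles lie in $[0,\pi/2]$, so that $\cos\angle(v,v')=|v\cdot v'|$ for unit vectors. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. Logarithms are natural, and $n\ge3$.

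\subsection{Classical perturbation bounds}

The theorems of Davis and Kahan \cite{DK} and Wedin \cite{Wed} give
\begin{equation}\label{wedin}
\sin\angle(v_1,v_1')\le \frac{2\|E\|}{\delta}.
\end{equation}
For arbitrary $E$, only the constant can be improved; see \cite[Theorem 4 and Example 6]{OVW}.

\subsection{Random perturbation}

We call $E$ a \emph{random Bernoulli matrix} if its entries are independent and uniform on $\{-1,1\}$. Its norm is typically of order $\sqrt n$, so \eqref{wedin} is informative only for gaps of at least this order.

Vu \cite[Theorem 8]{Vu} found that a much smaller gap can suffice when $A$ has low rank. His \emph{probabilistic sine theorem} states that if $r\le n^{1-\alpha_1}$ and $\sigma_1\le n^{\alpha_2}$ for positive constants $\alpha_1,\alpha_2$, then with probability $1-o(1)$
\begin{equation}\label{vu1}
\sin^2\angle(v_1,v_1')\le C\max\Big(\frac{\sqrt{r\log n}}{\delta},\ \frac{n}{\delta\sigma_1},\ \frac{\sqrt n}{\sigma_1}\Big).
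\end{equation}
Here $C=C(\alpha_1,\alpha_2)$, and the last term may be omitted when $\delta\le\sigma_1/2$.

For the later singular vectors, let $\eps_j:=\sin\angle(v_j,v_j')$ and $s_k:=(\eps_1^2+\dots+\eps_k^2)^{1/2}$, with $s_0:=0$. Under the same assumptions, and with $C$ also depending on $k$, he proved \cite[Theorem 9]{Vu} that with probability $1-o(1)$
\begin{equation}\label{vu2}
\begin{split}
\eps_k^2\le C\max\Big(&\frac{\sqrt{r\log n}}{\delta_k},\ \frac{n}{\sigma_k\delta_k},\ \frac{\sqrt n}{\sigma_k},\ \frac{\sigma_1^2s_{k-1}^2}{\sigma_k\delta_k},\\
&\frac{(\sigma_1+\sqrt n)(\sigma_k+\sqrt n)s_{k-1}}{\sigma_k\delta_k}\Big).
\end{split}
\end{equation}

\subsection{Low dimensional data and a simpler proof}

We prove both results, in the following slightly stronger forms.

\begin{theorem}[Probabilistic sine theorem]\label{theorem:main1}
Let $A$ have rank $r$ and gap $\delta>0$, and let $E$ be a random Bernoulli matrix. With probability at least $1-2/\sqrt n$,
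$$\sin^2\angle(v_1,v_1')\le 64\,\frac{\sqrt{r\log n}}{\delta}+512\,\frac{n}{\sigma_1\delta}.$$
\end{theorem}

This gives \eqref{vu1} with $C=576$, and the last term of \eqref{vu1} is never needed.

\begin{theorem}\label{theorem:main2}
Let $A$ have rank $r$, and let $E$ be a random Bernoulli matrix. With probability at least $1-2/\sqrt n$, every $k\le r$ with $\delta_k>0$ satisfies
$$\eps_k^2\le 64\,\frac{\sqrt{r\log n}}{\delta_k}+512\,\frac{n}{\sigma_k\delta_k}+4\,\frac{\sigma_1s_{k-1}}{\delta_k}.$$
\end{theorem}

Since $\sigma_1s_{k-1}/\delta_k$ is at most the last term of \eqref{vu2}, this gives \eqref{vu2} with $C=580$.

Here is the idea. Subtracting $\frac\delta2u_1v_1^T$ from $A$ lowers its norm by $\delta/2$. The noise has little effect on the norm of either matrix, so the same subtraction lowers the norm of $A+E$ by nearly $\delta/2$. But it moves the vector $(A+E)v_1'$ by only $\frac\delta2\cos\angle(v_1,v_1')$. Hence the cosine is close to $1$.

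\vskip2mm

{\it Comparison with earlier proofs.} Vu's proof expands $v_1'$ in the singular vectors of $A$, controls $\|(A+E)v\|^2$ on a net, estimates the component of $v_1'$ in $\ker A$ separately, and ends with two cases according to the size of $\sigma_2/\sigma_1$.

The closest later work, and the simplest earlier proof known to us, is that of O'Rourke, Vu and Wang \cite[Theorems 14 and 22]{OVW}. They pass to symmetric matrices of size $2n$, with lemmas that transfer the concentration hypothesis and the angles. They then show that a perturbed gap stays open, and use the eigenvalue equation to estimate separately the components of the new eigenvector inside and outside the range of the signal. For gaussian noise, sharper bounds are obtained by resolvent methods in \cite{OVW2, Wang}. Tran and Vu \cite{TV} use contour integrals, under the assumption $\delta\ge4\|E\|$.

Like \cite{Vu, OVW}, we rely on Vu's insight that the noise is small when restricted to the row and column spaces of $A$. The saving is in the passage from this fact to the angle. We do not split $v_1'$ into components, symmetrize, use an eigenvalue equation, or estimate a perturbed gap, and there are no cases. Our contribution is this argument rather than the estimates. Indeed, \cite{OVW} bounds the sine itself, instead of its square, by the three terms of \eqref{vu1}, and we do not reprove that refinement.

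The ingredients have precedents. Reading an eigenvector overlap from the response of an eigenvalue to a change of the matrix is the Hellmann--Feynman principle. A finite difference form of it is used for spiked models by Bandeira, Cipolloni, Schr\"oder and van Handel \cite{BCSH}, whose eigenvalue estimates come from free probability. Our observation is that the elementary Lemma \ref{lemma:norm} is already enough for Vu's theorems. That lemma is an instance of the familiar second order effect of off-diagonal blocks; see \cite{LL, Mat}. The probabilistic Lemma \ref{lemma:noise} is standard. We prove it by the averaging over balls used by Zhivotovskiy \cite[Section 2.1]{Zhi}, a form of the PAC-Bayesian method (see \cite{CG}), written here without entropy.

\vskip2mm

Section \ref{section:prelim} contains the two lemmas. Theorem \ref{theorem:main1} is proved in Section \ref{section:proof1} and Theorem \ref{theorem:main2} in Section \ref{section:proof2}. Section \ref{section:extension} records some extensions, and the appendix proves Lemma \ref{lemma:noise}.

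\section{Preliminaries: Linear Algebra and Probability}\label{section:prelim}

In this section, $P$ and $Q$ are orthogonal projections of $\mathbf R^n$.

\subsection{Linear Algebra}

\begin{lemma}\label{lemma:norm}
If $B=PBQ\ne0$, then for every matrix $E$
$$\|B+E\|\le\|B\|+\|PEQ\|+\frac{\|E\|^2}{\|B\|}.$$
\end{lemma}

\begin{proof}
If $X$ and $Y$ have orthogonal column spaces, then $\|X+Y\|^2\le\|X\|^2+\|Y\|^2$ by Pythagoras' theorem. By transposition, the same holds for orthogonal row spaces. Write
$$B+E=(B+PEQ)+PE(I-Q)+(I-P)E.$$
The first two terms have orthogonal row spaces. Their sum and the third term have orthogonal column spaces. Hence
$$\|B+E\|^2\le(\|B\|+\|PEQ\|)^2+2\|E\|^2,$$
which is at most the square of the claimed bound.
\end{proof}

\subsection{Probability}

Randomness enters only through the next estimate, which is proved from scratch in Appendix \ref{section:noise}.

\begin{lemma}\label{lemma:noise}
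Let $E$ be a random Bernoulli matrix, and let $P,Q$ be deterministic, both of rank $d\ge1$. For every real $m\ge d$,
$$\P\big(\|PEQ\|\ge8\sqrt m\big)\le e^{-m/2}.$$
\end{lemma}

\section{Proof of Theorem \ref{theorem:main1}}\label{section:proof1}

Let $P$ and $Q$ be the orthogonal projections onto the column space and the row space of $A$, and set $\eta:=\|PEQ\|$. Apply Lemma \ref{lemma:noise} to $P,Q$ with $m=r\log n$, and to $I,I$ with $m=n$. With probability at least $1-2/\sqrt n$,
\begin{equation}\label{event}
\eta\le8\sqrt{r\log n}\qquad\text{and}\qquad\|E\|\le8\sqrt n .
\end{equation}

Let $\theta:=\angle(v_1,v_1')$ and
$$B:=A-\frac\delta2u_1v_1^T .$$
Then $B=PBQ$ and $\|B\|=\sigma_1-\delta/2\ge\sigma_1/2$. By the triangle inequality and Lemma~\ref{lemma:norm},
\begin{align*}
\sigma_1-\eta\le u_1^T(A+E)v_1\le\|(A+E)v_1'\|
&\le\|B+E\|+\frac\delta2\cos\theta\\
&\le\sigma_1-\frac\delta2+\eta+\frac{2\|E\|^2}{\sigma_1}+\frac\delta2\cos\theta .
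\end{align*}
Rearranging, we get
$$\sin^2\theta\le2(1-\cos\theta)\le\frac{8\eta}{\delta}+\frac{8\|E\|^2}{\sigma_1\delta},$$
and \eqref{event} gives the theorem. \qed

\section{Proof of Theorem \ref{theorem:main2}}\label{section:proof2}

Keep $P,Q,\eta$ as above, and let $\theta:=\angle(v_k,v_k')$. Every unit vector $x$ in $\Span\{v_1,\dots,v_k\}$ satisfies
$$\|(A+E)x\|\ge\|P(A+E)x\|=\|Ax+PEQx\|\ge\sigma_k-\eta .$$
By counting dimensions, some such $x$ is orthogonal to $v_1',\dots,v_{k-1}'$. Therefore $\sigma_k'\ge\sigma_k-\eta$.

We now cut off the singular values of $A$ at the middle of the $k$th gap. Put
$$\tau:=\sigma_k-\frac{\delta_k}2,\qquad B:=A-\sum_{j=1}^k(\sigma_j-\tau)u_jv_j^T .$$
Then $B=PBQ$ and $\|B\|=\tau\ge\sigma_k/2$. For $j<k$, the vectors $v_j'$ and $v_k'$ are orthonormal, so $(v_j\cdot v_k')^2\le1-(v_j\cdot v_j')^2=\eps_j^2$. It follows that
$$\|(A-B)v_k'\|=\Big(\sum_{j=1}^k(\sigma_j-\tau)^2(v_j\cdot v_k')^2\Big)^{1/2}\le\frac{\delta_k}2\cos\theta+\sigma_1s_{k-1}.$$
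By the triangle inequality and Lemma \ref{lemma:norm},
\begin{align*}
\sigma_k-\eta\le\|(A+E)v_k'\|&\le\|B+E\|+\|(A-B)v_k'\|\\
&\le\sigma_k-\frac{\delta_k}2+\eta+\frac{2\|E\|^2}{\sigma_k}+\frac{\delta_k}2\cos\theta+\sigma_1s_{k-1}.
\end{align*}
Thus, for every matrix $E$,
\begin{equation}\label{deterministic}
\eps_k^2\le2(1-\cos\theta)\le\frac{8\eta}{\delta_k}+\frac{8\|E\|^2}{\sigma_k\delta_k}+\frac{4\sigma_1s_{k-1}}{\delta_k}.
\end{equation}
The event \eqref{event} does not depend on $k$, so the theorem follows. \qed

\section{Extensions}\label{section:extension}

{\it Other noise.} The proof of Lemma \ref{lemma:noise} uses only the case $K=1$ of the inequality
$$\E\exp(x^TEy)\le\exp\big(K^2\|x\|^2\|y\|^2/2\big)\qquad\text{for all }x,y\in\mathbf R^n .$$
For any random matrix with this property, we may apply the lemma to $E/K$. Both theorems then hold with $64K$ and $512K^2$ in place of $64$ and $512$. This covers independent standard gaussian entries ($K=1$), independent centered entries bounded by $K$ in absolute value (by Hoeffding's lemma), and symmetric Bernoulli matrices ($K=\sqrt2$).

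\vskip2mm

{\it Approximately low rank.} Let $A$ have any rank, let $r>k$ now be an index smaller than this rank, and put $A_r:=\sum_{j\le r}\sigma_ju_jv_j^T$. Regard $A+E$ as the perturbation of $A_r$ by $E+(A-A_r)$. The projections $P,Q$ associated with $A_r$ satisfy $P(A-A_r)Q=0$. Hence \eqref{deterministic} holds with $\eta=\|PEQ\|$ and with $\|E\|+\sigma_{r+1}$ in place of $\|E\|$.

\appendix

\section{Proof of Lemma \ref{lemma:noise}}\label{section:noise}

Let $x$ and $y$ be uniform in the unit balls of the ranges of $P$ and $Q$, with $x,y,E$ independent. Let $t:=2\sqrt m$. For fixed $x$ and $y$, the bound $\cosh z\le e^{z^2/2}$ gives
$$\E_E\exp(t\,x^TEy)=\prod_{i,j}\cosh(tx_iy_j)\le e^{t^2/2}.$$

Now fix $E$ instead, and choose unit vectors $a,b$ in the two ranges with $a^TEb=\|PEQ\|$. The balls of radius $1/2$ about $a/2$ and $b/2$ in these ranges lie inside the unit balls. So the event that $x$ falls in the first and $y$ in the second has probability $4^{-d}$. Conditioned on this event, $x$ and $y$ are independent with means $a/2$ and $b/2$. By Jensen's inequality,
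$$\E_{x,y}\exp(t\,x^TEy)\ge4^{-d}\exp\big(t\|PEQ\|/4\big).$$

Together, the two bounds give $\E\exp(t\|PEQ\|/4)\le4^de^{t^2/2}$. By Markov's inequality,
$$\P\big(\|PEQ\|\ge4t\big)\le4^de^{-t^2/2}=4^de^{-2m}\le e^{-m/2},$$
since $d\le m$ and $4<e^{3/2}$. \qed

\end{document}
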